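\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{microtype}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{remark}{\normalfont Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf
Sharp Speed Amplification in Time-Headway Formations of Non-Holonomic Robots under Bounded Turns
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the followers in a planar time-headway formation may have to drive when the leader turns. Each unicycle follower keeps one predecessor at a lateral offset $b_k$ and a longitudinal gap $d_k+Tv_k$ in its own frame. The formation starts in steady straight motion, and the leader's heading stays in a sector of width $\Delta<\pi/2$. Under a no-reversal condition, we prove that the speed of follower $n$ is at most $\exp(\Delta V_n/2)$ times the leader's top speed, where $V_n$ is the total variation of the sequence $0,b_1/d_1,\dots,b_n/d_n,0$. The condition is $|b_k|\tan\Delta\le d_k$ if predecessor velocities are known, and includes an explicit gain inequality if they come from a rotation-invariant estimator. The constant is sharp: it is approached by formations with long, suitably proportioned straight arms, behind a constant-speed leader whose curvature tends to zero. In this regime a straight wing of any length needs less than $e$ times the leader's top speed and is $\mathcal L_2$ string stable without linearization, whereas the worst-case speed of a zigzag with long arms is exponential in the number of arms.
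\end{abstract}

\section{Introduction}

Robot teams that sweep a field or inspect a floor often travel in wedges, echelons, or diamonds. When the leader turns, the robots on the outside have to speed up. In a rigid formation the extra speed is proportional to the width. If each follower instead holds its offsets in its own frame, the formation can bend, but every robot passes its extra speed on to the next. We ask how much speed such a formation must keep in reserve, and how the answer depends on its shape.

The question arises from the communication-free controller of Bohara and Farzan~\cite{BF}, which combines follower-frame lateral offsets, a constant time headway~\cite{swaroop}, and a velocity estimator. Their string stability result concerns straight motion. Turns and the coupling of steering into speed are evaluated in simulation, and input feasibility is assumed. The closest analysis that we know is by Consolini et al.~\cite{cons08,cons09}, who treat fixed follower-frame offsets on a tree and obtain recursive formulas for the speed and curvature that the leader may use. Leader-to-formation gains~\cite{tanner} are also composed edge by edge. More recent work gives nonlinear $\mathcal L_p$ estimates for time-headway platoons~\cite{theodosis}, mesh stability with communication~\cite{qiu}, and conditions for the attenuation of lateral path errors~\cite{li}. These results do not answer the question, because they (i)~propagate bounds one edge at a time~\cite{cons08,cons09,tanner}, (ii)~restrict the string analysis to a line~\cite{BF,theodosis}, or (iii)~use linear models in which steering does not affect speed~\cite{qiu,li}.

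Our approach rests on one observation. If a follower has lateral offset $b$ and standstill gap $d$, then its speed $v$ can exceed the peak speed of its predecessor, but the heading-weighted speed $v\,e^{(b/d)\theta}$ cannot exceed the predecessor's peak of the same quantity. For tree formations that start in steady straight motion, with leader headings in a sector of width $\Delta<\pi/2$ and under a no-reversal condition (Assumption~1), the contributions are:
\begin{enumerate}[leftmargin=14pt]
\item[i.] The bound $\exp(\Delta V_n/2)$ on speed amplification, where $V_n$ is the total variation of the slopes $b_k/d_k$ along a branch, padded with zeros. It needs no limit on the leader's curvature or acceleration, and it yields a priori input and spacing bounds.
\item[ii.] A proof that this constant is attained in the limit of long, suitably proportioned arms, for every sequence of arm offsets, every headway, and every leader speed.
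\item[iii.] Nonlinear $\mathcal L_2$ string stability of straight wings, and an $O(\sqrt n)$ speed bound for all shapes with bounded lateral offsets.
\end{enumerate}
The results cover the control law of~\cite{BF} with exact predecessor velocities, and a rotation-invariant variant of its estimator-based loop.

The methods come from conservation laws. Reading a vehicle string as a discretized hyperbolic system is standard in traffic theory~\cite{aw}. The system that appears here is of Keyfitz--Kranzer type~\cite{KK} when $b=0$, and the weighted speed is one of its Riemann invariants. An invariant of the same product form occurs in gas adsorption~\cite{BGJ}. Our upper bound adapts the idea of invariant regions~\cite{CCS}, and our lower bound uses the relative entropy method of Dafermos and DiPerna~\cite{dafermos,diperna}.

\section{Problem Description}\label{sec:problem}

We identify the plane with $\mathbb C$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $*$ denotes convolution in time with a causal kernel.

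\subsection{Formation Control}
Each follower uses the same predecessor for both of its offsets, so the formation is a tree. It suffices to study one branch, with leader $0$ and followers $1,\dots,n$. The robots obey
\[
\dot p_k=F_k\triangleq v_ke^{\ii\theta_k},\qquad \dot v_k=u_k,\qquad \dot\theta_k=\omega_k .
\]
Follower $k$ measures $z_k=e^{-\ii\theta_k}(p_{k-1}-p_k)$ and regulates it to $c_k+Tv_k$. Here $T>0$ is the time headway and $c_k=d_k+\ii b_k$, with standstill gap $d_k>0$ and lateral offset $b_k$. Define the slopes $\mu_k=b_k/d_k$ and their total variation
\begin{equation}\label{eq:V}
V_n\triangleq|\mu_1|+\sum_{k=2}^{n}|\mu_k-\mu_{k-1}|+|\mu_n| .
\end{equation}
An \emph{arm} is a run of followers with equal offsets. A \emph{wing} is a branch with a single arm, such as an echelon or one side of a wedge. A \emph{zigzag} has arms of equal length whose offsets alternate between $d+\ii b$ and $d-\ii b$.

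\subsection{Predecessor-Follower Dynamics}
We drop the index $k$ from the follower's variables. Let $\hat z$ and $\hat w$ estimate $z$ and $w=e^{-\ii\theta}F_{k-1}$. With gains $g_d,g_v<0$, the estimator and control law are
\begin{align}
\dot{\hat z}&=\hat w-v-\ii\omega\hat z+g_d(\hat z-z),\nonumber\\
\dot{\hat w}&=-\ii\omega\hat w+g_v(\hat z-z),\label{eq:est}\\
Tu+\ii\omega\hat z&=\hat w-v-g_d(z-c-Tv).\label{eq:law}
\end{align}
While $\re\hat z>0$, the imaginary part of \eqref{eq:law} gives $\omega$ and the real part then gives $u$. The inputs are not saturated. We also allow \emph{exact estimation}, in which \eqref{eq:est} is replaced by $\hat z=z$ and $\hat w=w$.

\begin{remark}\label{rem:variant}
With exact estimation, \eqref{eq:law} is the control law of~\cite{BF} after its slack parameters are substituted. With the estimator, each line of \eqref{eq:est}--\eqref{eq:law} differs from~\cite{BF} by a multiple of $\omega(\hat z-z)$. The change makes the observer invariant in the sense of~\cite{bonnabel}. It affects neither straight motion nor the linearization about it.
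\end{remark}

The error $\hat z-c-Tv$ has derivative $g_d(\hat z-c-Tv)$, so it stays zero if it starts at zero. The estimates $\hat p=p_k+e^{\ii\theta}\hat z$ and $\hat F=e^{\ii\theta}\hat w$ satisfy
\[
\dot{\hat p}=\hat F+g_d(\hat p-p_{k-1}),\qquad \dot{\hat F}=g_v(\hat p-p_{k-1}).
\]
For a start in steady motion with zero errors, $\hat p=h*p_{k-1}$, where $h$ is the impulse response of
\[
H(s)=\frac{|g_d|s+|g_v|}{s^2+|g_d|s+|g_v|}.
\]
For exact estimation, $H=1$ and $h$ is the unit impulse. Differentiating $\hat p=p_k+(c+Tv)e^{\ii\theta}$ gives
\begin{equation}\label{eq:pair}
T\dot v+v+\ii\omega(c+Tv)=e^{-\ii\theta}\,(h*F_{k-1}).
\end{equation}
Let $\ell(t)=e^{-t/T}/T$ for $t\ge0$, and let $\gamma=\ell*h$ be the impulse response of $G(s)=H(s)/(1+Ts)$. Since $H(0)=1$ and $H'(0)=0$, the kernel $\gamma$ has integral $1$ and mean $T$. Multiplying \eqref{eq:pair} by $e^{\ii\theta}$ and convolving with $\ell$ yields
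\begin{equation}\label{eq:cons}
F_k+c_k\,\partial_t\big(\ell*e^{\ii\theta_k}\big)=\gamma*F_{k-1}.
\end{equation}

\subsection{Admissible Maneuvers}
Fix $v_L>0$ and $0<\Delta<\pi/2$. A maneuver is \emph{admissible} if $v_0$ and $\theta_0$ are continuous,
\[
0\le v_0\le v_L,\qquad |\theta_0|\le\Delta/2,
\]
and, up to some initial time, all robots have a common constant speed and heading, with zero spacing and estimation errors. The initial speed may be zero.

Write $h=h_+-h_-$ for the positive and negative parts of $h$, and define
\[
\rho_*(\mu)\triangleq e^{|\mu|\Delta}\big(\cos\Delta-|\mu|\sin\Delta\big).
\]
We will see in \eqref{eq:rho} that $\rho_*\le1$.

\textit{Assumption 1:} \emph{For every follower $k$ and all $t\ge0$,}
\begin{equation}\label{eq:ass}
\rho_*(\mu_k)\,(\ell*h_+)(t)\ge(\ell*h_-)(t).
\end{equation}

This implies $\gamma\ge0$ and $|\mu_k|\tan\Delta\le1$, and hence $|\mu_k|\Delta<1$. For exact estimation it is equivalent to $|\mu_k|\tan\Delta\le1$. Section~\ref{sec:gains} shows that whenever the last inequality is strict, suitable estimator gains satisfy \eqref{eq:ass} for any given $T$.

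\section{Speed Amplification Analysis}\label{sec:main}

We first find the quantity that a single edge does not amplify. We then compose the edges along a branch and show that nothing is lost in doing so.

\subsection{The Weighted Speed}
For a slope $\mu$, define on the convex cone $K=\{ve^{\ii\theta}:v\ge0,\ |\theta|\le\Delta/2\}$ the function
\[
W(ve^{\ii\theta})\triangleq v\,e^{\mu\theta}.
\]
Its level curves are logarithmic spirals, and its gradient is $\nu(\theta)=(1+\ii\mu)e^{(\mu+\ii)\theta}$. For $F'=v'e^{\ii\theta'}$ we have $\langle\nu(\theta),F'\rangle=\rho(\theta'-\theta)W(F')$, where
\[
\rho(\psi)=e^{-\mu\psi}(\cos\psi+\mu\sin\psi).
\]
Since $\rho(0)=1$ and $\rho'(\psi)=-(1+\mu^2)e^{-\mu\psi}\sin\psi$, the maximum of $\rho$ on $[-\Delta,\Delta]$ is $1$ and the minimum is $\rho_*(\mu)$. Therefore, for $F'\in K$ and $|\theta|\le\Delta/2$,
\begin{equation}\label{eq:rho}
\rho_*(\mu)\,W(F')\le\langle\nu(\theta),F'\rangle\le W(F').
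\end{equation}

\textit{Theorem 1:} \emph{Under Assumption~1, the closed loop has a solution for all time for every admissible maneuver. Each follower satisfies $|\theta_k|\le\Delta/2$, $v_k\ge0$, and}
\begin{equation}\label{eq:spiral}
v_k\,e^{\mu_k\theta_k}\le\gamma*\big(v_{k-1}\,e^{\mu_k\theta_{k-1}}\big).
\end{equation}

\begin{proof}
By induction, assume that $F_{k-1}$ is continuous, bounded, and $K$-valued. We work on the maximal interval on which the solution of \eqref{eq:pair} exists with $d+Tv>0$. Put $Q(\phi)=c(1-e^{-\ii\phi})$. Since $T\partial_t(\ell*f)=f-\ell*f$, equation \eqref{eq:cons} reads
\begin{multline}\label{eq:memory}
v(t)+\frac1T\int_0^\infty\ell(r)\,Q\big(\theta(t)-\theta(t-r)\big)\,\dd r\\
=e^{-\ii\theta(t)}(\gamma*F_{k-1})(t).
\end{multline}

\emph{Heading.} We have
\begin{equation}\label{eq:imQ}
\im Q(\phi)=d\sin\phi\,\big(1+\mu\tan(\phi/2)\big).
\end{equation}
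Because $|\mu|\tan(\Delta/2)<1$, this has the sign of $\phi$ for $|\phi|\le\Delta+2a$, if $a>0$ is small. Suppose that $|\theta|$ first reaches $\Delta/2+a$ at time $t$, say with $\theta(t)>0$. For $r>0$, the argument of $Q$ in \eqref{eq:memory} then lies in $(0,\Delta+2a)$, so the left side has positive imaginary part. The right side has nonpositive imaginary part, since $\gamma*F_{k-1}\in K$. This is a contradiction, and the case $\theta(t)<0$ is symmetric. Letting $a\to0$ gives $|\theta|\le\Delta/2$.

\emph{Upper bound.} Multiply \eqref{eq:memory} by $(1-\ii\mu)e^{\mu\theta(t)}$ and take real parts. The integral contributes a nonnegative term, because $\re[(1-\ii\mu)Q(\phi)]=|c|^2(1-\cos\phi)/d$. Thus $Y\triangleq ve^{\mu\theta}$ satisfies
\[
Y\le\langle\nu(\theta),\gamma*F_{k-1}\rangle\le\gamma*W(F_{k-1}),
\]
where the last step uses \eqref{eq:rho} and $\gamma\ge0$. This is \eqref{eq:spiral}.

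\emph{Forward motion.} Apply the same operation to \eqref{eq:pair}. The term containing $c$ drops out, since $(1-\ii\mu)c$ is real, and we obtain
\begin{equation}\label{eq:Y}
T\dot Y+Y=\langle\nu(\theta),h*F_{k-1}\rangle .
\end{equation}
By \eqref{eq:rho} and \eqref{eq:ass}, $Y\ge\ell*(\rho_*h_+-h_-)*W(F_{k-1})\ge0$.

Thus $v$ and $\theta$ are bounded and $d+Tv\ge d$, so the solution extends to all time and the induction continues.
\end{proof}

\begin{remark}
The restriction $|\mu|\tan\Delta\le1$ is needed for forward motion. Suppose $\mu_1\tan\Delta>1$. Let the formation rest with heading $\Delta/2$, and let the leader turn on the spot to $-\Delta/2$ and drive off. The right side of \eqref{eq:Y} is then initially negative, so follower~1 reverses.
\end{remark}

\subsection{Speed and Input Bounds}

\textit{Theorem 2:} \emph{Under Assumption~1, every admissible maneuver satisfies
\begin{equation}\label{eq:main}
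v_n\le e^{\Delta V_n/2}\,\big(\gamma^{*n}*v_0\big)\le v^\sharp\triangleq v_L\,e^{\Delta V_n/2}.
\end{equation}
For a wing of slope $\mu$ and any length, $v^\sharp=v_Le^{|\mu|\Delta}<e\,v_L$.}

\begin{proof}
Let $Y_k=v_ke^{\mu_k\theta_k}$, with $\mu_0=0$. By Theorem~1,
\[
Y_k\le e^{|\mu_k-\mu_{k-1}|\Delta/2}\,\gamma*Y_{k-1},\qquad v_n\le e^{|\mu_n|\Delta/2}\,Y_n .
\]
Iterating gives \eqref{eq:main}. For a wing, $V_n=2|\mu|$ and $|\mu|\Delta<1$.
\end{proof}

The factor $\gamma^{*n}*v_0$ is the speed that follower $n$ would have if the leader drove straight. Since $V_k\le V_n$ for $k\le n$, the bound $v^\sharp$ holds for the whole branch.

\begin{remark}[Inputs and safety]\label{rem:inputs}
The imaginary and real parts of \eqref{eq:pair} now give
\begin{align*}
d_k|\omega_k|&\le\|h\|_1\,v^\sharp\sin\Delta,\\
T|u_k|&\le\Big(1+\|h\|_1\sqrt{1+\mu_k^2}\Big)v^\sharp .
\end{align*}
Actuators with this authority never saturate. Moreover, $|z_k-c_k-Tv_k|=|p_{k-1}-\hat p|\le\beta v^\sharp$, where $\beta$ is the $\mathcal L_1$ norm of the impulse response of $(1-H(s))/s$. The barrier functions of~\cite{BF} therefore stay nonnegative on each edge if the setpoints clear the safety margins by $\beta v^\sharp$. For a wing, none of these bounds depends on its length.
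\end{remark}

\subsection{Sharpness}
The proof of Theorem~2 assumes the worst heading at every corner and discards the loss in \eqref{eq:rho} on every edge. We now construct one maneuver for which all of these steps are asymptotically exact.

For a fixed slope $\mu$, define on $K$
\begin{gather*}
\eta\triangleq W^2/2,\\
D(F|\bar F)\triangleq\eta(F)-\eta(\bar F)-\langle\nabla\eta(\bar F),F-\bar F\rangle .
\end{gather*}
In the frame $(e^{\ii\theta},\ii e^{\ii\theta})$, the Hessian of $\eta$ is
$e^{2\mu\theta}\left[\begin{smallmatrix}1&\mu\\ \mu&1+2\mu^2\end{smallmatrix}\right]$.
Its eigenvalues lie between
\[
\lambda_\pm=\sqrt{1+\mu^2}\,\Big(\sqrt{1+\mu^2}\pm|\mu|\Big)e^{\pm|\mu|\Delta}.
\]
Since $K$ is convex,
\begin{equation}\label{eq:equiv}
\lambda_-|F-\bar F|^2\le2D(F|\bar F)\le\lambda_+|F-\bar F|^2 .
\end{equation}
On an edge of slope $\mu$, \eqref{eq:spiral} and Jensen's inequality give
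\begin{equation}\label{eq:entropy}
\eta(F_k)\le\gamma*\eta(F_{k-1}).
\end{equation}
For $\bar F=\bar ve^{\ii\bar\theta}$ we have $\nabla\eta(\bar F)=\Lambda ce^{\ii\bar\theta}$, with $\Lambda=W(\bar F)e^{\mu\bar\theta}/d\ge0$. Hence
\begin{equation}\label{eq:sign}
\big\langle\nabla\eta(\bar F),c(e^{\ii\theta}-e^{\ii\bar\theta})\big\rangle
=\Lambda|c|^2\big(\cos(\theta-\bar\theta)-1\big)\le0 .
\end{equation}

In the rest of this subsection, $c_j=d_j+\ii b_j$ and $\mu_j$ are indexed by the arms $j=1,\dots,m$, and $\mu_0=\mu_{m+1}=0$. Arm $j$ contains $NL_j$ followers, where $N$ and $L_j$ are positive integers. Put $X_0=0$, $X_j=L_1+\dots+L_j$, $X=X_m$, and $n=NX$. The variation \eqref{eq:V} equals $V=\sum_{j=0}^m|\mu_{j+1}-\mu_j|$ for every $N$.

Let $c(x)=d(x)+\ii b(x)$ equal $c_j$ on $(X_{j-1},X_j]$, and let $B(x)=\int_0^xb$. The scaled width of the first $j$ arms is $\Omega_j=\max_{[0,X_j]}B-\min_{[0,X_j]}B$. We require
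\begin{equation}\label{eq:prop}
\Delta\,\Omega_j<d_jL_j,\qquad j=1,\dots,m.
\end{equation}
Because $\Omega_j\le\Omega_{j-1}+|b_j|L_j$ and $|\mu_j|\Delta<1$, this holds for any offsets satisfying Assumption~1 once the $L_j$ grow fast enough. For wings and zigzags it holds with all $L_j=1$, since then $\Omega_j=|b|$.

\textit{Theorem 3:} \emph{Suppose that Assumption~1 and \eqref{eq:prop} hold. There is a smooth curve $\Gamma$, straight outside a bounded piece, such that driving along the dilated curve $N\Gamma$ at constant speed $v_L$ is an admissible maneuver and}
\begin{equation}\label{eq:sharp}
\lim_{N\to\infty}\ \sup_t\,v_n(t)=v_L\,e^{\Delta V/2}.
\end{equation}

\begin{proof}
By Theorem~2, only the lower bound is needed. We build a motion of a continuum of robots that attains it, and then show that the formation follows this motion.

\emph{Step 1: the leader's path.} Let $\vartheta_j=\frac\Delta2\sign(\mu_{j+1}-\mu_j)$ for $0\le j\le m$. By \eqref{eq:prop}, there is a smooth $\Theta:[0,X]\to[-\frac\Delta2,\frac\Delta2]$ that equals $\vartheta_j$ near $X_j$ and satisfies $\Omega_j|\Theta'|<d_j$ on arm $j$. Consequently,
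\begin{equation}\label{eq:reg}
\inf_{0\le x\le y\le X}\big[d(y)+(B(y)-B(x))\Theta'(y)\big]>0 .
\end{equation}
Taking $x=0$ shows that $S(y)=-\int_0^y(d+B\Theta')$ is strictly decreasing. Define $\alpha$ by $\alpha(S(y))=\Theta(y)$, extended by constants outside $[S(X),0]$. It is smooth, because $\Theta$ is constant near the corners of $S$. Let $\Gamma$ be a curve with $\Gamma'=e^{\ii\alpha}$.

\emph{Step 2: the continuum motion.} Robot $x$ will travel on the curve parallel to $\Gamma$ at distance $B(x)$, as in curvilinear formation planning~\cite{barfoot}. Set $J(x,s)=1+B(x)\alpha'(s)$. For $y\ge x$,
\[
J(x,S(y))=\frac{d(y)+(B(y)-B(x))\Theta'(y)}{d(y)+B(y)\Theta'(y)},
\]
and $J=1$ for $s\le S(X)$. By \eqref{eq:reg}, $J$ has a positive lower bound on $\{s\le S(x)\}$. For $\tau\le0$, solve
\[
\partial_x\sigma=-d(x)/J(x,\sigma),\qquad\sigma(0,\tau)=v_L\tau .
\]
The solution for $\tau=0$ is $S$. Solutions cannot cross, so $\sigma(x,\tau)\le S(x)$ exists on $[0,X]$, and $\partial_\tau\sigma>0$. Define
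\[
\bar\theta=\alpha(\sigma),\quad \bar v=J(x,\sigma)\,\partial_\tau\sigma,\quad P=\Gamma(\sigma)-\ii B(x)e^{\ii\bar\theta}.
\]
Then $\partial_\tau P=\bar F\triangleq\bar ve^{\ii\bar\theta}$ and $\partial_xP=-ce^{\ii\bar\theta}$. On each arm, therefore,
\begin{equation}\label{eq:pde}
\partial_x\bar F+c\,\partial_\tau e^{\ii\bar\theta}=0 .
\end{equation}
Pairing \eqref{eq:pde} with $\nu(\bar\theta)$ and with $\ii e^{\ii\bar\theta}$ gives
\begin{equation}\label{eq:riemann}
\partial_xW(\bar F)=0,\qquad\bar v\,\partial_x\bar\theta+d\,\partial_\tau\bar\theta=0 .
\end{equation}
The field $\bar F$ is continuous, smooth on each strip $[X_{j-1},X_j]\times(-\infty,0]$, and equal to $v_Le^{\ii\vartheta_m}$ for $\tau\le\tau_0\triangleq S(X)/v_L$. Its derivatives are thus bounded on each strip, and $\inf\bar v>0$. Since $\bar\theta(X_j,0)=\vartheta_j$, the first identity in \eqref{eq:riemann} yields
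\begin{align}
\log\frac{\bar v(X,0)}{v_L}&=\sum_{j=1}^m\mu_j(\vartheta_{j-1}-\vartheta_j)\nonumber\\
&=\sum_{j=0}^m(\mu_{j+1}-\mu_j)\vartheta_j=\frac{\Delta V}{2}.\label{eq:attain}
\end{align}

\emph{Step 3: consistency.} Let $\epsilon=1/N$ and $p_0(t)=N\Gamma(\epsilon v_Lt)$, with the formation in steady motion for $t\le N\tau_0$. For a function $\Psi(x,\tau)$, write
\[
[\Psi]_k(t)=\Psi\big(\epsilon k,\,\epsilon(t-kT)\big).
\]
Fix $\delta>0$ and a smooth nonincreasing $\chi(\tau)$ that equals $1$ for $\tau\le-2\delta$ and $0$ for $\tau\ge-\delta$. We take $\epsilon T<\delta$, so that $\bar F$ is needed only at $\tau\le0$. Constants below may depend on $\delta$, but not on $N$ or $k$.

Fix an arm, with its $c$, $\mu$, and $\eta$, and let $k_0<k\le k_1$ be its followers. The kernel $\gamma$ has integral $1$, mean $T$, and finite second moment. If $\Psi$ has bounded second derivatives on the arm's strip, Taylor's formula gives
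\begin{align}
\gamma*[\Psi]_{k-1}&=[\Psi-\epsilon\partial_x\Psi]_k+O(\epsilon^2),\nonumber\\
\textstyle\int\gamma(r)[\Psi]_k(\cdot+r)\,\dd r&=[\Psi+\epsilon\partial_x\Psi]_{k-1}+O(\epsilon^2),\label{eq:taylor}\\
\textstyle\partial_t\int\ell(r)[\Psi]_k(\cdot\pm r)\,\dd r&=\epsilon[\partial_\tau\Psi]_k+O(\epsilon^2).\nonumber
\end{align}
Define the errors
\begin{gather*}
f_k=F_k-[\bar F]_k,\qquad\zeta_k=c\big(e^{\ii\theta_k}-[e^{\ii\bar\theta}]_k\big),\\
\xi_k=\eta(F_k)-[\eta(\bar F)]_k .
\end{gather*}
They vanish for $t\le N\tau_0$, and Theorem~2 bounds them uniformly in $N$. Combining \eqref{eq:cons} with \eqref{eq:pde}, and \eqref{eq:entropy} with \eqref{eq:riemann}, we get
\begin{align}
f_k+\partial_t(\ell*\zeta_k)&=\gamma*f_{k-1}+O(\epsilon^2),\label{eq:err1}\\
\xi_k&\le\gamma*\xi_{k-1}+O(\epsilon^2).\label{eq:err2}
\end{align}

\emph{Step 4: stability.} Let $A=\nabla\eta(\bar F)$, $\Phi=\chi A$, and
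\begin{align*}
E_k&=\int[\chi]_k\,D\big(F_k\big|[\bar F]_k\big)\,\dd t\\
&=\int\big([\chi]_k\,\xi_k-\langle[\Phi]_k,f_k\rangle\big)\,\dd t .
\end{align*}
Multiply \eqref{eq:err2} by $[\chi]_k$, subtract the inner product of \eqref{eq:err1} with $[\Phi]_k$, and integrate. Move the convolutions and the derivative onto the test functions, and apply \eqref{eq:taylor}. All integrands are supported in $[N\tau_0,nT]$, which has length $O(1/\epsilon)$. The result is
\begin{equation}\label{eq:step}
E_k\le E_{k-1}-\epsilon I_{k-1}-\epsilon I_k'+C\epsilon,
\end{equation}
where
\[
I_k=\int\langle[\partial_x\Phi]_k,f_k\rangle\,\dd t,\qquad
I_k'=\int\langle[\partial_\tau\Phi]_k,\zeta_k\rangle\,\dd t
\]
are both $O(1/\epsilon)$.

We claim that $I_k+I_k'\ge-CE_k$. We omit the sampling brackets and put $\phi=\theta_k-\bar\theta$. The term $\chi'\langle A,\zeta_k\rangle$ is nonnegative, by \eqref{eq:sign} and $\chi'\le0$. Next, $A=\Lambda ce^{\ii\bar\theta}$ and $\partial_xW(\bar F)=0$ give
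\begin{align*}
\partial_xA&=(\mu+\ii)A\,\partial_x\bar\theta=\frac{|c|^2\Lambda}{d}\,(\partial_x\bar\theta)\,\ii e^{\ii\bar\theta},\\
\partial_\tau A&=\big(\partial_\tau\Lambda+\ii\Lambda\,\partial_\tau\bar\theta\big)\,ce^{\ii\bar\theta}.
\end{align*}
By the second identity in \eqref{eq:riemann}, the terms that are linear in the error cancel:
\begin{multline*}
\langle\partial_xA,f_k\rangle+\langle\partial_\tau A,\zeta_k\rangle\\
=|c|^2\Big(\frac{\Lambda\,\partial_x\bar\theta}{d}(v_k-\bar v)\sin\phi-(1-\cos\phi)\,\partial_\tau\Lambda\Big).
\end{multline*}
Here $|v_k-\bar v|\le|f_k|$ and $\bar v|\sin\phi|\le|f_k|$. Also $1-\cos\phi\le\sin^2\phi$, because $|\phi|\le\Delta<\pi/2$. The right side is therefore $O(|f_k|^2)$, and \eqref{eq:equiv} proves the claim.

Now sum \eqref{eq:step} along the arm. The two unpaired terms $\epsilon I_{k_0}$ and $\epsilon I_k'$ are $O(1)$, and there are $O(1/\epsilon)$ steps, so
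\[
E_k\le E_{k_0}+C+C\epsilon\sum_{k_0<l<k}E_l .
\]
The discrete Gronwall inequality gives $E_{k_1}\le C(E_{k_0}+1)$.

\emph{Step 5: conclusion.} By \eqref{eq:equiv}, on every arm $E_k$ is comparable to $\int[\chi]_k|f_k|^2\,\dd t$. This integral does not involve the slope, and it vanishes for $k=0$. Passing through the $m$ arms gives $\int[\chi]_n|f_n|^2\,\dd t\le C$. The times at which $\epsilon(t-nT)\in[-3\delta,-2\delta]$ form an interval of length $N\delta$, so $|f_n|^2\le C/(N\delta)$ at one of them. Hence
\[
\liminf_{N\to\infty}\ \sup_tv_n(t)\ge\min_{-3\delta\le\tau\le-2\delta}\bar v(X,\tau).
\]
Letting $\delta\to0$ and using \eqref{eq:attain} completes the proof.
\end{proof}

For a zigzag with $m$ arms, $V=2m|\mu|$. Theorems~2 and~3 then show that the supremum of $v_n/v_L$, over admissible maneuvers and arm lengths, is exactly
\begin{equation}\label{eq:zigzag}
e^{m|\mu|\Delta}.
\end{equation}
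The case $m=1$ is the wing.

\begin{remark}[What tuning can change]
The constant in \eqref{eq:sharp} contains neither $T$ nor the estimator gains. It depends on the standstill slope $b/d$, although the moving formation has the smaller slope $b/(d+Tv)$. A longer headway thus does not lower the worst case over arm lengths. Nor does a fixed limit on the leader's curvature or acceleration, since the maneuver in Theorem~3 has constant speed and curvature $O(1/N)$.
\end{remark}

\subsection{String Stability}
The same entropy controls the deviation of the velocity vector from its initial value $F^\circ$. This extends the straight-line analysis of~\cite{BF} to turning wings, under the stronger gain condition \eqref{eq:ass}.

\textit{Proposition 1:} \emph{Consider a wing of slope $\mu$ under Assumption~1. For every admissible maneuver and every $t$, the integral $\int_{-\infty}^tD(F_k|F^\circ)$ is nonincreasing in $k$. Consequently, for all $n$,}
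\[
\|F_n-F^\circ\|_{\mathcal L_2}\le\Big(|\mu|+\sqrt{1+\mu^2}\Big)e^{|\mu|\Delta}\,\|F_0-F^\circ\|_{\mathcal L_2}.
\]

\begin{proof}
Let $\theta^\circ$ be the initial heading, $\zeta_k=c(e^{\ii\theta_k}-e^{\ii\theta^\circ})$, and $D_k=D(F_k|F^\circ)$. By \eqref{eq:cons} and \eqref{eq:entropy},
\[
D_k\le\gamma*D_{k-1}+\partial_t\langle\nabla\eta(F^\circ),\ell*\zeta_k\rangle .
\]
Integrate up to time $t$. The last term gives a nonpositive contribution by \eqref{eq:sign}. The first gives at most $\int_{-\infty}^tD_{k-1}$, since $\gamma$ is a causal probability density and $D_{k-1}\ge0$. By \eqref{eq:equiv}, the norm bound follows with constant $\sqrt{\lambda_+/\lambda_-}$.
\end{proof}

For a branch with many short arms, Theorem~2 is conservative. The next bound holds for every shape.

\textit{Proposition 2:} \emph{Suppose that Assumption~1 holds and $|b_k|\le b_{\max}$ for all $k$. Every admissible maneuver satisfies
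\begin{equation}\label{eq:sqrt}
v_n\le v_L+C\,b_{\max}\,\Delta\sqrt n,
\end{equation}
where $C$ depends only on $T$, $g_d$, and $g_v$. For exact estimation one can take $C=2/T$.}

\begin{proof}
The function $\re Q(\phi)+b\phi$ vanishes at $0$ and has derivative $\im Q(\phi)$. By \eqref{eq:imQ}, it is nonnegative for $|\phi|\le\Delta$. The real part of \eqref{eq:memory} therefore gives
\[
v_k\le\gamma*v_{k-1}+b_k\,\partial_t(\ell*\theta_k).
\]
Let $\TV$ denote total variation on $\mathbb R$. Iterating and using $|\theta_k|\le\Delta/2$, we obtain
\[
v_n\le v_L+\frac{b_{\max}\Delta}{2}\sum_{j=0}^{n-1}\TV(\ell*\gamma^{*j}).
\]
For exact estimation, $\ell*\gamma^{*j}$ is a unimodal gamma density with maximum $j^je^{-j}/(Tj!)\le1/(T\sqrt{j+1})$. Its variation is twice its maximum, so the sum is at most $4\sqrt n/T$.

In general, write $\gamma=aU+(1-a)\gamma_1$, where $0<a<1$, $U$ is the uniform density on a short interval, and $\gamma_1$ is a probability density. The powers $U^{*l}$ are unimodal with maximum $O(l^{-1/2})$, and convolution with a probability density does not increase variation. If $Z$ is binomial with parameters $j$ and $a$, it follows that
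\[
\TV(\ell*\gamma^{*j})\le C\,\mathbb E(1+Z)^{-1/2}\le C\big(a(j+1)\big)^{-1/2},
\]
because $\mathbb E(1+Z)^{-1}\le1/(a(j+1))$. Summing over $j$ proves \eqref{eq:sqrt}.
\end{proof}

With the other parameters fixed, approaching \eqref{eq:zigzag} for large $m$ thus requires a number of robots of order at least $e^{2m|\mu|\Delta}$.

\section{Results and Evaluation}\label{sec:results}

This section turns Assumption~1 into explicit gain conditions and evaluates the bounds. All numbers come from the formulas, and no simulation is involved.

\subsection{Estimator Gains}\label{sec:gains}
Let $H$ have real poles $-q_1$ and $-q_2$, with $0<q_1<q_2$. Then
\[
h(t)=\frac{q_2^2e^{-q_2t}-q_1^2e^{-q_1t}}{q_2-q_1}.
\]
Assume $\rho_*>0$. Condition \eqref{eq:ass} says that $\int_0^t(\rho_*h_+-h_-)e^{r/T}\dd r\ge0$ for all $t$. Since $h$ changes sign once, from positive to negative, this is equivalent to
\begin{equation}\label{eq:test}
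\rho_*\int_0^\infty h_+e^{r/T}\dd r\ge\int_0^\infty h_-e^{r/T}\dd r .
\end{equation}
The integral on the left is at least $1$. If $q_1T\ge2$, the integral on the right is at most $2q_1/(q_2-q_1)$. Assumption~1 therefore holds whenever
\[
q_1\ge2/T,\qquad q_2\ge\big(1+2/\rho_*(\mu_k)\big)q_1\quad\text{for all }k.
\]

The one-parameter tuning $g_v=-2g_d^2/9$ of~\cite{BF} has $q_2=2q_1$. Put $\kappa=3/(T|g_d|)$. For $\kappa\ge1$, the right side of \eqref{eq:test} is infinite. For $\kappa<1$, the substitution $y=e^{-q_1r}$ shows that it equals $4^{\kappa-1}/((1-\kappa)(2-\kappa))$. The difference of the two integrals is $H(-1/T)=(2-3\kappa)/((1-\kappa)(2-\kappa))$. For this tuning, Assumption~1 is thus equivalent to
\begin{equation}\label{eq:family}
\kappa<\frac23\quad\text{and}\quad\min_k\rho_*(\mu_k)\ge\frac{1}{1+(2-3\kappa)4^{1-\kappa}} .
\end{equation}

This is stronger than the condition $T|g_d|\ge3$ of~\cite{BF}, and the gains simulated there do not satisfy it. Some strengthening is unavoidable. For $T|g_d|<9/2$ the kernel $\gamma$ takes negative values, so even on a straight line $v_1=\gamma*v_0$ can be negative or exceed $v_L$. The role of a nonnegative impulse response is well known for platoons on a line~\cite{lunze}.

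\subsection{Wings and Zigzags}
Take the offsets of the Gazebo experiment in~\cite{BF}, $d=0.4$~m and $|b|=0.3$~m, so that $|\mu|=0.75$. With exact estimation, Assumption~1 allows sectors up to $53.1^\circ$. For $\Delta=45^\circ$ we have $\rho_*\approx0.319$. The choice $g_d=-15$, $g_v=-50$, $T=0.6$~s gives $\kappa=1/3$ and a threshold of $0.284$ in \eqref{eq:family}, so it is admissible for $\Delta\le45^\circ$. The exact worst-case ratios \eqref{eq:zigzag}, over all arm lengths, are:

\begin{center}
\begin{tabular}{l|cccc}
Number of arms & 1 & 2 & 4 & 8\\ \hline
$\Delta=20^\circ$ & 1.30 & 1.69 & 2.85 & 8.12\\
$\Delta=45^\circ$ & 1.80 & 3.25 & 10.6 & 111
\end{tabular}
\end{center}

For comparison, bounding the unweighted speed one edge at a time in \eqref{eq:pair}, with exact estimation, gives $(1+\mu^2)^{n/2}$. For a wing of 20 followers this is about $87$, whereas Theorem~2 gives $1.80$ at every length.

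\section{Conclusions}

We have determined the speed reserve that a time-headway formation needs for turns within a sector. For tree formations that start in steady straight motion and satisfy the no-reversal condition, the amplification is at most $\exp(\Delta V_n/2)$, and long, suitably proportioned arms approach this value. The reserve is governed by the changes of slope along a branch. Lengthening a straight arm leaves the bound unchanged, while each further arm of a zigzag multiplies it by $e^{|\mu|\Delta}$.

The analysis does not cover followers whose two offsets refer to different predecessors, nonzero initial errors, or the original rotation terms discussed in Remark~\ref{rem:variant}. It also remains open whether the order $\sqrt n$ in Proposition~2 is attained at fixed $\Delta$, and whether a zigzag with arms of fixed length has bounded amplification.

\end{document}
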